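# Sharp Orders for the Latent Dimension of Janossy Pooling at Fixed and Linear Arity

Claude

*Autonomous unpublished manuscript*

## Abstract

Janossy pooling averages a vector of features over all $k$-element subsets of $n$ input points in $\mathbb R^d$ and passes the average to a decoder. We study how many features are needed to approximate every continuous permutation-invariant function. For every fixed arity $k$ the answer has order $nd$, uniformly in $n>k$ and $d$. Pairwise pooling therefore saves at most a constant factor over Deep Sets, and a similar bound holds for a pooled layer of softmax attention. When the arity grows, $O(d(n/k)^2)$ features suffice, and $O(nd/k)$ suffice if no point is repeated more than $k$ times. For fixed $d$, the latent dimension can be bounded independently of the set size if and only if the arity is a non-vanishing fraction of that size. The proofs treat the pooled features as U-statistics.

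## 1 Introduction

This paper examines the trade-off between two resources of a permutation-invariant network: the number of points its encoder sees at once, and the dimension of the space in which the encodings are pooled. Deep Sets (Zaheer et al., 2017) encode one point at a time. The $k$-ary Janossy pooling of Murphy et al. (2019) encodes $k$ points at a time.

Let $\Omega=[0,1]^d$ and let the input be $x=(x_1,\dots,x_n)\in\Omega^n$. A model of arity $k\le n$ and latent dimension $N$ has the form $\rho\circ\Phi$, where

$$
\Phi(x)=\binom nk^{-1}\sum_{i_1<\dots<i_k}\phi(x_{i_1},\dots,x_{i_k}). \tag{1}
$$

The encoder $\phi:\Omega^k\to\mathbb R^N$ is continuous and symmetric, and the decoder $\rho:\mathbb R^N\to\mathbb R$ is continuous. Averaging an asymmetric encoder over ordered tuples gives the same class. We write $N(n,d,k)$ for the least $N$ such that every continuous symmetric $f:\Omega^n\to\mathbb R$ is a uniform limit of these models.

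Clearly $N(n,d,n)=1$. At the other extreme, Wagstaff et al. (2022) used the Borsuk–Ulam theorem to prove that $N(n,1,1)=n$. In their Section 6.1.4 they ask what happens between these extremes, singling out $k=2$, and what happens for vector-valued points. We show that

$$
\max\left\{\frac{(n-k)d}{4(2^k-1)},\ \frac n{2k}\right\}\le N(n,d,k)\le \min\left\{2nd+1,\ Cd\left(\frac nk\right)^2\right\} \tag{2}
$$

for an absolute constant $C$. The bound $2nd+1$ was already known. These inequalities determine the order of $N(n,d,k)$ when $k$ is bounded, and also when $d$ and $n/k$ are bounded. They do not determine it in the remaining ranges.

It is useful to contrast this question with that of injectivity. Universality is usually proved by choosing $\Phi$ to be injective on multisets, which can be done with $2nd+1$ features of arity one (Amir et al., 2023). By invariance of domain, an injective $\Phi$ needs $nd$ features at every arity. For approximation, however, $\Phi$ may depend on the target and may identify inputs on which the target nearly agrees. A lower bound must rule out all such identifications, and an upper bound below $nd$ must exploit them.

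The closest earlier work is that of Syed et al. (2026), who prove lower bounds for Deep Sets with vector inputs and the first nontrivial lower bounds for $k>1$. The upper bounds they record for $k>1$ are those inherited from Deep Sets. Our construction also draws on the shifted grids of Kolmogorov (1957) and Ostrand (1965), and on the use of geometric weights to make lexicographic comparisons with low-degree polynomials (Beigel, 1994).

Section 2 views the pooled features as U-statistics and gives the lower bounds. Section 3 describes the construction, and Section 4 combines the results. Section 5 discusses the remaining gaps. The proofs are in Appendix A.

## 2 Pooled Features as U-statistics

Each coordinate of (1) is a U-statistic of order $k$ (Hoeffding, 1948). Let $\mathcal U_j$ be the space of symmetric functions on $\Omega^n$ that are finite sums of continuous functions of at most $j$ points. Averaging such a sum over permutations shows that $\mathcal U_k$ is exactly the set of scalar features of the form (1). Moreover,

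$$
\mathcal U_j\subseteq\mathcal U_{j+1},\qquad \mathcal U_i\,\mathcal U_j\subseteq\mathcal U_{i+j}.
$$

We call a continuous symmetric $f:\Omega^n\to[-1,1]$ *hard* for a class of models if every model in the class has uniform error at least $1$. No model then improves on the constant prediction $0$.

### 2.1 Distinct Points

Suppose that each of $k+1$ disjoint blocks of points can be placed in two positions. The values of a statistic in $\mathcal U_k$ at the resulting $2^{k+1}$ inputs satisfy a linear relation, because each of its terms ignores some block. This relation yields our first bound.

**Theorem 1.** *If $4(2^k-1)N<(n-k)d$, there is a hard function for the models of arity $k$ and latent dimension $N$. The error is at least $1$ already on a compact set of inputs whose points are all distinct.*

For pairwise pooling this gives $N(n,d,2)\ge(n-2)d/12$. Softmax attention is not of the form (1), since its normalizers involve every point, but the same proof applies. A pooled attention layer with $H$ heads is a map

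$$
\Phi(x)=\sum_{h=1}^H\sum_{i=1}^n\frac{\sum_j a_h(x_i,x_j)\,v_h(x_i,x_j)}{\sum_j a_h(x_i,x_j)}, \tag{3}
$$

where $a_h:\Omega^2\to(0,\infty)$ and $v_h:\Omega^2\to\mathbb R^N$ are arbitrary continuous functions. There is no token-wise nonlinearity between the attention and the pooling.

**Proposition 1.** *If $12(N+nH)<(n-2)d$, there is a hard function for the models $\rho\circ\Phi$ with $\Phi$ as in (3).*

### 2.2 Repeated Points

The factor $2^k$ makes Theorem 1 weak at large arity. Repeated points provide many more relations, since a U-statistic of order $k$ is a polynomial of degree at most $k$ in the multiplicities.

**Theorem 2.** *Let $0\le s<n$ and $\ell\ge1$ be integers. If*

$$
N\binom{k-1+\ell}{\ell}<\min\left\{(n-s)d,\ \binom{s+\ell}{\ell}\right\},
$$

*there is a hard function for the models of arity $k$ and latent dimension $N$.*

Taking $\ell=1$ and $s=\lfloor n/2\rfloor$ gives $N(n,d,k)\ge n/(2k)$. For pairs of scalars, taking $\ell=2$ and $s=\lceil\sqrt{2n}\rceil$ improves this to $N(n,1,2)\ge n/3-O(\sqrt n)$.

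## 3 Constructing the Features

The size of our construction depends on how often a point may be repeated.

**Condition 1.** *The set $K\subseteq\Omega^n$ is compact, and no $x\in K$ contains more than $b$ copies of the same point.*

The full domain satisfies this condition with $b=n$.

**Theorem 3.** *There is an absolute constant $C$ such that, under Condition 1 and for every $1\le k\le n$, every continuous symmetric function is a uniform limit on $K$ of models of arity $k$ and latent dimension at most*

$$
C\,\frac{nd}k\left\lceil\frac bk\right\rceil .
$$

*For $k\ge8$ and $r=\lfloor(k-2)/6\rfloor$, the dimension may be taken to be*

$$
\left(\left\lfloor\frac{nd}{r+1}\right\rfloor+1\right)\left(2\left\lceil\frac br\right\rceil+9\right).
$$

A single feature of order one can record which cells of a fine grid are occupied, provided that no coordinate lies in a gap between cells. We call its value a *label*. The classical construction sends the labels of $nd+1$ shifted grids, at least one of which is valid.

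We instead collect the grids into groups of $r+1$. For some group, at most $r$ coordinates lie in its gaps. Statistics of order $O(r)$ can see all of these coordinates together, so the encoder can choose a valid grid itself and send only that label.

The choice of grid must change somewhere, and the label is unreadable during the change. We arrange for the change to occur at different positions of the gap coordinates for different configurations of the remaining points. At each position only $r$ configurations are affected, and for these the encoder sends the target value directly.

Locating a configuration relative to the affected ones requires reading one multiplicity. A polynomial of degree $O(r)$ can do this on a window of about $r$ values, which accounts for the factor $\lceil b/k\rceil$. Algorithm 1 summarizes how the features, defined in Appendix A, are read.

> **Algorithm 1: Reading the pooled features**
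>
> 1. Select a group $g$ whose certificate $c_g$ is zero.
> 2. Compare that group's weights $Q^0$, $Q^1$ and $Q^*$.
> 3. If $Q^*$ is largest, return $P^*/Q^*$.
> 4. Otherwise let $Q^e$ be largest, and read the window $i$ from $R^e/Q^e$.
> 5. Round $P^e_i/Q^e$ to a label and return the target value at an input with that label.

## 4 Consequences

### 4.1 Fixed Arity

For $n>k$ we have $n-k\ge n/(k+1)$, so Theorem 1 matches the injective construction up to a factor depending only on $k$.

**Corollary 1.** *For all $n>k\ge1$ and $d\ge1$,*

$$
\frac{nd}{(k+1)2^{k+2}}\le N(n,d,k)\le2nd+1 .
$$

### 4.2 Growing Arity

Theorem 2 with $\ell=1$ and Theorem 3 with $b=n$ give the following characterization.

**Corollary 2.** *Fix $d$ and let $1\le k_n\le n$. Then $N(n,d,k_n)$ is bounded in $n$ if and only if $\liminf k_n/n>0$.*

For example, let $d=1$, $k=\lfloor n/2\rfloor$ and $n\ge195$. Every continuous symmetric function of $n$ observations can be approximated arbitrarily well by a function of $455$ averages over half-samples.

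The dependence on $d$ cannot be removed. Theorem 2 with $s=\lfloor n/2\rfloor$ shows that

$$
N(n,d,k)\ge\frac1{\ell!}\left(\frac n{2k}\right)^{\ell}\qquad\text{whenever } d\ge n^{\ell-1}.
$$

Thus, even at arity $n^{0.99}$, inputs of polynomial dimension can force the latent dimension above any prescribed power of $n$.

## 5 Discussion

Interactions of bounded order change the latent dimension of a universal set model by only a constant factor. Interactions of linear order remove its dependence on the set size altogether, and no smaller order does so.

The bounds in (2) do not match between these regimes. For scalar inputs they show only that the latent dimension is polynomially related to $n/k$. For large $d$ the lower bound decays exponentially in $k$, while the upper bound decays polynomially.

Theorem 3 is also a statement about approximation alone. Its encoder depends on the target and the accuracy, and its features have a very large dynamic range. It gives neither exact representation nor a numerically stable architecture. The lower bounds apply to exact representation as well, and they hold even for discontinuous decoders.

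## Appendix A.

We begin with three lemmas. The first is the Borsuk–Ulam theorem for products of spheres (Fadell and Husseini, 1988; see also Mani-Levitska et al., 2006).

**Lemma 1.** *Let $g_1,\dots,g_m$ be continuous real functions on $S^{e_1}\times\dots\times S^{e_k}$. Suppose that negating the $i$th argument multiplies $g_j$ by $(-1)^{\alpha_{ji}}$, where $\alpha_{ji}\in\{0,1\}$. If*

$$
\prod_{j=1}^m\Big(\sum_{i=1}^k\alpha_{ji}t_i\Big)\notin\big(t_1^{e_1+1},\dots,t_k^{e_k+1}\big)\quad\text{in }\mathbb F_2[t_1,\dots,t_k],
$$

*then the $g_j$ have a common zero.*

The second reduces approximation to a statement about pairs of inputs.

**Lemma 2.** *Let $f:K\to\mathbb R$ and $\Phi:K\to\mathbb R^N$ be continuous on a compact set $K$. Suppose that $\Phi(x)=\Phi(x')$ implies $|f(x)-f(x')|<\epsilon$. Then $|f-\rho\circ\Phi|<\epsilon$ on $K$ for some continuous $\rho:\mathbb R^N\to\mathbb R$.*

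**Proof.** By compactness, there is $\eta>0$ such that $|\Phi(x)-\Phi(x')|<\eta$ implies $|f(x)-f(x')|<\epsilon$. Cover $\Phi(K)$ by finitely many open balls of radius $\eta$ with centers $\Phi(x^j)$. Average the values $f(x^j)$ with a subordinate partition of unity, and extend the result to $\mathbb R^N$. $\square$

The third allows a U-statistic to depend arbitrarily on a few exceptional points. Its proof uses an anchored form of the Hoeffding decomposition.

**Lemma 3.** *Let $V\subsetneq\Omega$ be relatively open. Let $E\subseteq\Omega^n$ be a compact set of inputs, each having at most $r$ points in $V$. Partition $E$ into fibers according to the multiset of points in $V$. Let $\mathcal O\subseteq E\times\mathbb R^p$ be relatively open, with a convex section over each $x\in E$.*

*Suppose that for every fiber there is $W\in\mathcal U_j^p$ with $(x,W(x))\in\mathcal O$ on that fiber. Then there is $W\in\mathcal U_{j+r}^p$ with $(x,W(x))\in\mathcal O$ on all of $E$.*

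**Proof.** For $A\subseteq[n]$, define the measure

$$
\pi_A(x)=\sum_{i\in A}\operatorname{dist}(x_i,\Omega\setminus V)\,\delta_{x_i},
$$

and put $\pi=\pi_{[n]}$. These maps are continuous into the finite nonnegative measures on $\Omega$, with the metrizable weak topology. The fibers are the level sets of $\pi$ on $E$.

For a continuous function $\xi$ of the measure, let

$$
\xi_A(x)=\sum_{A'\subseteq A}(-1)^{|A\setminus A'|}\,\xi(\pi_{A'}(x)).
$$

This depends only on the points indexed by $A$, and it vanishes if one of them lies outside $V$. By Möbius inversion, $\xi\circ\pi$ agrees on $E$ with $\sum_{|A|\le r}\xi_A\in\mathcal U_r$.

For $y\in\pi(E)$, let $W_y$ be a solution on the fiber over $y$. The subset of $E$ on which $W_y$ fails is compact, and its image under $\pi$ omits $y$. Hence $W_y$ is a solution over a neighborhood of $y$. Take a finite partition of unity $\{\xi_y\}$ on $\pi(E)$ subordinate to these neighborhoods, and extend each $\xi_y$ continuously. By convexity, $\sum_y(\xi_y\circ\pi)W_y$ is a solution on $E$. It agrees there with an element of $\mathcal U_{j+r}^p$. $\square$

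### Proof of Theorem 1 and Proposition 1

Put $e_i=2^{k-i+1}N$ for $1\le i\le k$, and $e_0=e_1+\dots+e_k=2(2^k-1)N$. Form disjoint blocks of points indexed by $i=0,\dots,k$, with $\lfloor e_i/d\rfloor+1$ points in block $i$. Since $2e_0<(n-k)d$, the number of points used is at most

$$
k+1+\lfloor 2e_0/d\rfloor\le n .
$$

Confine the $n$ points to $n$ disjoint closed cubes in $\Omega$. Block $i$ has at least $e_i+1$ coordinates, which we use to record affinely a vector $v_i\in S^{e_i}$. All other coordinates are fixed. The resulting input $x(v_0,\dots,v_k)$ determines every $v_i$, even when it is regarded as a multiset.

Identify $v_i$ with the coefficient vector of a polynomial of degree at most $e_i$. For $v=(v_1,\dots,v_k)$, let $p(v)\in S^{e_0}$ be the normalized product of these polynomials. The map $p$ is continuous and odd in each argument. Define

$$
f\big(x(v_0,\dots,v_k)\big)=\langle v_0,p(v)\rangle,
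$$

and extend $f$ to all multisets, with values in $[-1,1]$, by the Tietze theorem.

For $\omega\in\{\pm1\}^{\{0,\dots,k\}}$, set

$$
x_\omega(v)=x\big(\omega_0p(v),\omega_1v_1,\dots,\omega_kv_k\big),
$$

so that $f(x_\omega(v))=\omega_0\omega_1\cdots\omega_k$. Given any continuous $\Psi:\Omega^n\to\mathbb R^N$, define its Fourier coefficients by

$$
\Psi_S(v)=2^{-k-1}\sum_\omega\Psi(x_\omega(v))\prod_{i\in S}\omega_i,\qquad S\subseteq\{0,\dots,k\}.
$$

Negating $v_i$ has the same effect on $x_\omega(v)$ as negating both $\omega_0$ and $\omega_i$. It therefore multiplies $\Psi_S$ by $(-1)^{\alpha_i(S)}$, where

$$
\alpha_i(S)=\mathbf 1\{0\in S\}+\mathbf 1\{i\in S\}\pmod 2 .
$$

As $S$ ranges over the nonempty proper subsets, $\alpha(S)$ takes every nonzero value in $\mathbb F_2^k$ exactly twice. For the coordinates of these $\Psi_S$, the polynomial in Lemma 1 is thus

$$
\prod_{\alpha\ne0}(\alpha_1t_1+\dots+\alpha_kt_k)^{2N}.
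$$

There are $2^{k-i}$ vectors $\alpha$ whose first nonzero entry is the $i$th. The lexicographically leading monomial is therefore $\prod_it_i^{e_i}$, so the polynomial lies outside the monomial ideal in Lemma 1. We obtain $v$ such that

$$
\Psi_S(v)=0\quad\text{for every nonempty proper }S. \tag{4}
$$

Now take $\Psi=\Phi$ as in (1). Each term depends on at most $k$ of the $k+1$ signs, so the coefficient of the full set also vanishes. Hence $\Phi(x_\omega(v))$ is independent of $\omega$. Since $f$ takes both values $\pm1$ on these inputs, every decoder has error at least $1$ on one of them. This proves Theorem 1.

For Proposition 1, use $k=2$ and replace $N$ by $N+nH$. Let $\Psi$ consist of the map (3) and its $nH$ denominators. Each denominator is a sum of functions of at most two points, so by (4) and the argument just given it is constant on the inputs $x_\omega(v)$. On these inputs, $\Phi$ then agrees with a sum of functions of at most two points. It is therefore constant there as well, and the conclusion follows as before. $\blacksquare$

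### Proof of Theorem 2

Let $R$ be the minimum in the statement and let $D=\binom{k-1+\ell}{\ell}$. Place $n-s$ points in disjoint closed cubes, and let their coordinates record affinely a vector $t\in[-1,1]^R$. Place the other $s$ points at $\ell+1$ fixed locations outside these cubes, with multiplicities $m=(m_0,\dots,m_\ell)$. Denote this input by $x(t,m)$.

There are $\binom{s+\ell}{\ell}$ multiplicity vectors, so we may choose distinct ones $m^1,\dots,m^R$. Define $f(x(t,m^j))=t_j$, and extend $f$ to a continuous symmetric function with values in $[-1,1]$.

Consider the difference $\Phi(x(t,m))-\Phi(x(-t,m))$. Terms of (1) that use only the fixed locations cancel. A remaining term that uses $c_a$ copies of location $a$ occurs $\prod_a\binom{m_a}{c_a}$ times, where $\sum_ac_a\le k-1$. After eliminating $m_0$, the difference is a polynomial of degree at most $k-1$ in $\ell$ variables. Its $D$ coefficients are continuous odd functions of $t$ with values in $\mathbb R^N$.

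Since $ND\le R-1$, the Borsuk–Ulam theorem gives a point $t$ on the boundary of $[-1,1]^R$ at which all these coefficients vanish. Choose $j$ with $|t_j|=1$. The inputs $x(t,m^j)$ and $x(-t,m^j)$ have the same features, while their target values are $1$ and $-1$ in some order. $\blacksquare$

### Proof of Theorem 3

Fix $f$ and $\epsilon>0$. Choose $w\in(0,1)$ small enough that the following two statements hold.

- If the points of two inputs can be matched within sup-distance $w$, their target values differ by less than $\epsilon$.
- No $x\in K$ has more than $b$ points in a box with sides at most $w$.

The second choice is possible by compactness and Condition 1. Put $r=\lfloor(k-2)/6\rfloor$ if $k\ge8$ and $r=0$ otherwise, and let $G=\lfloor nd/(r+1)\rfloor+1$.

**Grids and labels.** Let $\sigma=w/(G(r+1))$. Index the cosets of $w\mathbb Z$ in $\sigma\mathbb Z$ as $T_{g,q}$, with $1\le g\le G$ and $0\le q\le r$. Choose continuous functions $\chi_{g,q}:\mathbb R\to[0,1]$ that equal $1$ within distance $\sigma/6$ of $T_{g,q}$ and are positive exactly at distance less than $\sigma/3$. Their supports are disjoint. Write $\chi_g=\sum_q\chi_{g,q}$.

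Let $c_g\in\mathcal U_{r+1}$ be the elementary symmetric polynomial of degree $r+1$ in the $nd$ numbers $\chi_g(x_{ij})$. It vanishes exactly when at most $r$ of these numbers are positive. Since $G(r+1)>nd$, the compact sets

$$
E_g=\{x\in K:c_g(x)=0\}
$$

cover $K$. We construct features for each $g$ separately, and write $E=E_g$.

Let $\Omega_q$ be the set of points of $\Omega$ whose coordinates are all at distance at least $\sigma/6$ from $T_{g,q}$. It is a finite union of disjoint closed boxes with sides less than $w$. Give all the boxes of $\Omega_0,\dots,\Omega_r$ distinct positive integer indices. Choose a continuous $\gamma_q$ on $\Omega$ that equals $(n+1)^j$ on the box of $\Omega_q$ with index $j$, and put

$$
\Lambda_q(x)=\sum_i\gamma_q(x_i)\in\mathcal U_1 .
$$

Call $q$ *valid* for $x$ if every point of $x$ lies in $\Omega_q$. In that case $\Lambda_q(x)$ is an integer whose digits in base $n+1$ count the points in each box. Thus, if $q$ is valid for $x$ and $q'$ is valid for $x'$,

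$$
|\Lambda_q(x)-\Lambda_{q'}(x')|<1\quad\Longrightarrow\quad|f(x)-f(x')|<\epsilon. \tag{5}
$$

When $r=0$, the index $0$ is valid throughout $E$. The two features $c_g$ and $\Lambda_0$ for each $g$ then suffice by Lemma 2, giving dimension $2nd+2$. This proves the theorem for $k<8$, so assume from now on that $r\ge1$.

**Selecting a valid grid.** Let $V$ be the set of points of $\Omega$ having a coordinate at which $\chi_g>0$. Each $x\in E$ has at most $r$ points in $V$, so the fibers of Lemma 3 are defined. The set $\Omega\setminus V$ is a union of disjoint closed boxes $C_1,\dots,C_M$ with sides less than $w$.

Choose continuous functions $\beta_a:\Omega\to[0,1]$ equal to $1$ on $C_a$ and to $0$ on the other boxes. Put $\mu_a(x)=\sum_i\beta_a(x_i)\in\mathcal U_1$. On $E$ we have $0\le\mu_a\le b+r$. On each fiber, $\mu_a$ differs by a constant from the number $m_a$ of points in $C_a$.

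Define weights $\lambda_0,\dots,\lambda_r$ on $E$, with sum one, by

$$
\lambda_q(x)\ \propto\ \prod_{i,j}\big(1-\chi_{g,q}(x_{ij})\big).
$$

At least one of these products equals $1$, so the weights are well defined and continuous. They are constant on fibers, and $\lambda_q(x)>0$ implies that $q$ is valid for $x$. Let $\theta=1/(4n)$ and set

$$
s_t=\sum_{q<t}\lambda_q,\qquad u=\frac12+\sum_{a=1}^M\theta^a\mu_a,\qquad \delta=\min_{1\le t\le r}|u-s_t| .
$$

We call $s_1,\dots,s_r$ the *thresholds*. Note that $0<u<1$, so $\delta<1$.

When $\delta(x)>0$, let $q(x)$ be the number of thresholds below $u(x)$. Then $s_{q(x)}<u<s_{q(x)+1}$, where $s_0=0$ and $s_{r+1}=1$. Hence $\lambda_{q(x)}>0$ and $q(x)$ is valid. The selected label

$$
\Lambda(x)=\Lambda_{q(x)}(x)
$$

is continuous on $\{\delta>0\}$.

**The required statistics.** Put $B=\lceil b/r\rceil+1$. For $1\le a\le M$ and $1\le i\le B$, define

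$$
I_a=(\theta^{a+1},\theta^{a-1}),\qquad J_i=[(i-1)r-1,\ ir+1].
$$

Let $A=1+n+\max_q\sup|\Lambda_q|$ and $\eta=1/(6MA)$.

We claim that there are statistics $Q_1,\dots,Q_{M+1}$, $P_{a,i}$ and $P^*$ in $\mathcal U_{6r+1}$ with the following properties on $E$, where $Q=\sum_{a=1}^{M+1}Q_a$.

(a) Every $Q_a$ is positive.

(b) If $a\le M$ and $\delta\notin I_a$, then $Q_a<\eta Q$ and $|P_{a,i}|<\eta Q$ for all $i$.

(c) If $a\le M$, $\delta\in\overline{I_a}$ and $\mu_a\in J_i$, then $|P_{a,i}-\Lambda Q_a|<\eta Q$.

(d) $|P^*-fQ_{M+1}|<2\epsilon Q$.

Each requirement imposes strict inequalities between continuous functions on a closed subset of $E$. Each is also convex in the values of the statistics. By Lemma 3, it is enough to satisfy them on an arbitrary fiber using statistics in $\mathcal U_{5r+1}$.

**The construction on a fiber.** Fix a fiber. The thresholds are now constants, and each $m_a$ is the restriction of an element of $\mathcal U_1$. Also $u=u_0+\sum_a\theta^am_a$ for a constant $u_0$.

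To a word $\nu\in\{0,\dots,n\}^l$ with $1\le l\le M$, associate

$$
u_\nu=u_0+\sum_{a\le l}\theta^a\nu_a,\qquad H_\nu=u_\nu+\theta^{l+1}[-1,n+1].
$$

Since $(n+2)\theta<1$, the intervals of the one-letter extensions of a word are disjoint and lie in the interval of that word. The intervals of the words of length one are also disjoint. Moreover, if $m=(m_1,\dots,m_M)$ begins with $\nu$, then

$$
u\in u_\nu+\theta^{l+1}[0,n]. \tag{6}
$$

The words whose intervals contain $s_t$ are therefore the nonempty prefixes of a single, possibly empty, word $\nu^t$. Let $l_t$ be its length. Let $a_t(m)$ be one plus the length of the longest common prefix of $m$ and $\nu^t$, and put $a(m)=\max_ta_t(m)$.

Suppose that $a=a(m)\le M$. The interval of $(m_1,\dots,m_a)$ contains no threshold. By (6), $\delta>\theta^{a+1}$, and $q(x)$ is the number of thresholds below $u_{(m_1,\dots,m_a)}$. If $a\ge2$, the interval of $(m_1,\dots,m_{a-1})$ does contain a threshold, so $\delta\le(n+1)\theta^a<\theta^{a-1}$. If $a=1$, we already have $\delta<1$. In both cases,

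$$
\delta(x)\in I_{a(m)}. \tag{7}
$$

We next build weights that detect $a(m)$. Put $\kappa_{t,a}=(m_a-\nu^t_a)^2$ for $a\le l_t$, put $\kappa_{t,l_t+1}=1$, and put $\kappa_{t,a}=0$ for larger $a$. For $\tau>0$, define

$$
D_t=\sum_{a=1}^{M+1}\tau^a\kappa_{t,a}>0,\qquad
W_{t,a}=\tau^a\kappa_{t,a}\prod_{t'\ne t}D_{t'}^2,\qquad
W=\sum_{t,a}W_{t,a}>0 .
$$

The weights $W_{t,a}$ have order at most $4r-2$.

The least $a$ with $\kappa_{t,a}(m)\ne0$ is $a_t(m)$. Consider the ratio

$$
\frac{W_{t,a}}{\prod_{t'}D_{t'}^2}=\frac{\tau^a\kappa_{t,a}}{D_t^2}
$$

as $\tau\to0$. It is zero for $a<a_t(m)$, has exact order $\tau^{-a_t(m)}$ for $a=a_t(m)$, and is $O(\tau^{1-a_t(m)})$ for $a>a_t(m)$. Call the pair $(t,a)$ *leading* if $a=a_t(m)=a(m)$. Then $W_{t,a}/W\to0$ for every pair that is not leading. The convergence is uniform on the fiber, because $m$ takes finitely many values.

For $a\le\min(l_t+1,M)$ and $j\in\{0,\dots,n\}$, let $q_{t,a}(j)$ be the number of thresholds below $u_{(\nu^t_1,\dots,\nu^t_{a-1},j)}$. The condition $\mu_a\in J_i$ allows at most $r+3$ values $j$ of $m_a$. Choose polynomials $p_{t,a,i,q}$ of degree at most $r+2$ that equal $\mathbf 1\{q_{t,a}(j)=q\}$ at those values, and set

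$$
L_{t,a,i}=\sum_{q=0}^rp_{t,a,i,q}(m_a)\,\Lambda_q .
$$

For the remaining $a\le M$, set $L_{t,a,i}=0$. These statistics have order at most $r+3$ and do not depend on $\tau$. If $(t,a)$ is leading, then $m$ and $\nu^t$ share their first $a-1$ entries. If in addition $a\le M$ and $\mu_a\in J_i$, it follows that $L_{t,a,i}(x)=\Lambda(x)$.

Finally, let $f_t$ be the value of $f$ at some input of the fiber with $m=\nu^t$, or $0$ if there is none. If $(t,M+1)$ is leading at $x$, then $m=\nu^t$, so $|f_t-f(x)|<\epsilon$. Define

$$
Q_a=\tau W+\sum_tW_{t,a},\qquad P_{a,i}=\sum_tW_{t,a}L_{t,a,i},\qquad P^*=\sum_tW_{t,M+1}f_t .
$$

All of these have order at most $5r+1$, and (a) holds. As $\tau\to0$, the following hold uniformly on the fiber.

- The ratio $Q_a/Q$ tends to $\mathbf 1\{a=a(m)\}$.
- The ratio $P_{a,i}/Q$ tends to $0$ if $a\ne a(m)$, and to $\Lambda$ if $a=a(m)$ and $\mu_a\in J_i$.
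- The ratio $|P^*-fQ_{M+1}|/Q$ is at most $\epsilon+o(1)$.

Together with (7), these give (b), (c) and (d) for small $\tau$. The claim is proved.

**Pooling the statistics.** The number $M$ depends on $\epsilon$, so we add together the statistics whose indices $a\le M$ have the same parity. For $e\in\{0,1\}$, let

$$
Q^e=\sum_{a\equiv e}Q_a,\qquad R^e=\sum_{a\equiv e}\mu_aQ_a,\qquad P^e_i=\sum_{a\equiv e}P_{a,i}.
$$

The features for group $g$ are these, together with $Q^*=Q_{M+1}$, $P^*$ and $c_g$. There are $2B+7$ of them, each of order at most $6r+2\le k$. Let $\Phi$ consist of the features of all $G$ groups.

Suppose that $x,x'\in K$ and $\Phi(x)=\Phi(x')$. Choose $g$ with $c_g(x)=0$. Then both inputs lie in $E_g$, and they have the same value of $Q=Q^0+Q^1+Q^*$.

If $Q^*\ge Q/3$, then by (d) both target values are within $6\epsilon$ of $P^*/Q^*$. Hence $|f(x)-f(x')|<12\epsilon$.

Otherwise $Q^e\ge Q/3$ for some $e$. The intervals $I_a$ with $a\equiv e$ are disjoint. By (b) and $M\eta<1/3$, exactly one of them, say $I_a$, contains $\delta(x)$. Properties (b) and (c) now give, at $x$,

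$$
|R^e-\mu_aQ^e|<MA\eta Q,\qquad |P^e_i-\Lambda Q^e|<MA\eta Q\quad\text{if }\mu_a\in J_i .
$$

Since $MA\eta Q=Q/6\le Q^e/2$, it follows that

$$
\left|\frac{R^e}{Q^e}-\mu_a(x)\right|<\frac12,\qquad
\left|\frac{P^e_i}{Q^e}-\Lambda(x)\right|<\frac12\quad\text{if }\mu_a(x)\in J_i .
$$

The same statements hold at $x'$ with some index $a'$. In particular, $|\mu_a(x)-\mu_{a'}(x')|<1$. Choose $i\le B$ with $\mu_a(x)\in[(i-1)r,ir]$. Both numbers then lie in $J_i$, so $|\Lambda(x)-\Lambda(x')|<1$, and (5) gives $|f(x)-f(x')|<\epsilon$.

Lemma 2 now provides a continuous decoder with error less than $12\epsilon$ on $K$. The latent dimension is $G(2B+7)$, which is the explicit expression in the theorem and does not depend on $f$ or $\epsilon$. Since $r\ge k/13$ and $k\le n$, it is at most $C(nd/k)\lceil b/k\rceil$. $\blacksquare$
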